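# Paying for Objectives Only Once: Tight Communication Bounds for Federated Multi-Objective Optimization with Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed in federated multi-objective optimization to reach an $\epsilon$-Pareto stationary model at which none of the $M$ objectives is worse than at initialization. With one non-convex objective, local training needs about $\delta\Delta/\epsilon^2$ model-size messages, where $\delta$ measures the dissimilarity of the clients' Hessians and $\Delta$ is the initial gap. The direct extension to $M$ objectives multiplies this cost by $M$. We show that the right answer is additive:
$$\widetilde\Theta\Big(\frac{\delta\Delta}{\epsilon^2}+\min\Big\{M,\frac{\zeta}{\epsilon}\Big\}\Big)$$
model-size messages, where $\zeta$ is the gradient heterogeneity at the initial model. Our algorithm, FedLC, exchanges a constant number of vectors per round. Its communication depends only logarithmically on the smoothness constant, and it tolerates stochastic gradients and client sampling. The matching lower bound counts bits. It holds in high dimension for two clients, for randomized protocols with arbitrary messages and arbitrary queries to local first-order oracles.

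## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model on $M$ losses at once:
$$\min_{x\in\mathbb R^d}\ [F_1(x),\dots,F_M(x)]^\top .$$
A main purpose is to avoid negative transfer, where progress on some tasks damages others. The usual convergence criterion, Pareto stationarity, does not capture this purpose, because a stationary point of $F_1$ alone already meets it (Oliveira and Takahashi, 2021). The multi-gradient descent algorithm (MGDA) delivers more. It reaches an approximately Pareto stationary model *at which no objective is worse than at the start*. We ask what this guarantee costs in federated learning (FL), where each $F_k$ is an average over clients.

The main tool for saving communication in FL is local training. With one $L$-smooth objective and initial gap $\Delta$, gradient descent needs $O(L\Delta/\epsilon^2)$ rounds. If local and global Hessians differ by at most $\delta\ll L$, local steps corrected by a control variate need only $O(1+\delta\Delta/\epsilon^2)$ rounds.

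With $M$ objectives there is an obstacle. MGDA reweights the objectives at every step, and a client does not know in advance which weights it will need. It therefore seems to need a fresh control variate for every objective, or $M(1+\delta\Delta/\epsilon^2)$ vectors in total. The FedCMOO algorithm of Askin et al. (2025) avoids per-objective messages by freezing the weights during local training. Its analysis guarantees stationarity only, at a rate whose leading term does not improve with local steps. This leaves a basic question open. Can one have the full benefit of local training, a constant number of vectors per round, and protection of every objective, all together?

**Contributions.** We show that one can, after a one-time cost that we determine up to logarithms.

- We propose FedLC, in which a client reweights the objectives at every local step and learns only those corrections to its Jacobian that turn out to matter (Section 4).
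- We prove that FedLC needs $\widetilde O(1+\delta\Delta/\epsilon^2+\min\{M,\zeta/\epsilon\})$ vectors per client (Theorem 1). Apart from a factor $\log M$, the leading term is that of a single objective. We assume neither bounded gradients nor a global bound on heterogeneity.
- We prove a matching lower bound in bits (Theorem 2). The term $\min\{M,\zeta/\epsilon\}$ is necessary even when $\delta=0$, a case in which one exchange suffices for a single objective.

## 2 RELATED WORK

**Multi-objective Optimization.** MGDA is due to Fliege and Svaiter (2000) and Désidéri (2012). Fliege et al. (2019) proved its $O(\epsilon^{-2})$ iteration bound for non-convex objectives.

**Federated MOO.** We quote rates for reaching a stationarity residual of norm $\epsilon$. FSMGDA (Yang et al., 2023) uploads $M$ vectors in each of $O(\epsilon^{-4})$ rounds. Zhao et al. (2026) reduce the number of rounds to $O(\epsilon^{-3})$ and keep the $M$ uploads. FedCMOO (Askin et al., 2025) and FedHV (Dehghanpour et al., 2026) upload $O(1)$ vectors in each of $O(\epsilon^{-4})$ rounds. FedHV also controls the losses relative to a reference point, under a positive-slack condition.

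These rates are for stochastic gradients with fixed batch sizes, whereas we let batches grow as $\epsilon$ decreases. None of these works replaces $L$ by $\delta$ or proves a communication lower bound.

**Local Training under Similarity.** Drift correction goes back to Shamir et al. (2014) and Karimireddy et al. (2020). For the $\delta\Delta/\epsilon^2$ rate, see Murata and Suzuki (2021), Patel et al. (2022), and Tovmasyan et al. (2026). As in several of these works, a single client does our local training. Arjevani and Shamir (2015) and Patel et al. (2022) prove round lower bounds for restricted classes of algorithms. All of these results concern one objective.

**Techniques.** Each of our rounds either makes progress or yields a rank-one improvement to a model of an unknown matrix. This is the "smooth until proven guilty" principle that Karmarkar et al. (2025, 2026) developed for matrix games with a fixed matrix. Here the problem is non-convex and the matrix drifts along the trajectory.

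We control errors with exponential weights (Arora et al., 2012), and keep the errors orthogonal to the weights as in discrepancy minimization (Levy et al., 2017). Our potential includes a running maximum, in the spirit of pathwise proofs of Doob's inequality (Acciaio et al., 2013). The lower bound hides random vectors in smooth functions, as do Carmon et al. (2020).

## 3 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal W$ for the probability simplex in $\mathbb R^M$, and $\mathbf 1$ for the all-ones vector. The $k$-th column of a matrix $A$ is $A_k$, and $\|A\|_{\rm col}=\max_k\|A_k\|$. For a positive vector $q$, let $\|y\|_q^2=\sum_kq_ky_k^2$.

**Federated MOO.** There are $N$ clients and a server. Client $i$ holds the losses $f_{i,1},\dots,f_{i,M}$, and $F_k=\frac1N\sum_if_{i,k}$. We call client 1 the *leader*. Define
$$J(x)=[\nabla F_1(x),\dots,\nabla F_M(x)],\qquad J^{\rm loc}(x)=[\nabla f_{1,1}(x),\dots,\nabla f_{1,M}(x)].$$
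The columns of $C(x)=J(x)-J^{\rm loc}(x)$ are the $M$ control variates that the leader lacks.

**Solutions.** Let $x_0$ be the initial model. A point $x$ is an *$\epsilon$-solution* if
$$\min_{\lambda\in\mathcal W}\|J(x)\lambda\|\le\epsilon\qquad\text{and}\qquad F_k(x)\le F_k(x_0)\ \text{ for all }k .$$

**Exchanges.** In one *exchange*, the leader sends a point $x$ to the clients through the server, along with either weights $\lambda\in\mathcal W$ or a vector $v$ with $\|v\|\le1$. Averaging the replies gives the weighted gradient $J(x)\lambda$, or the vector of directional derivatives $J(x)^\top v$.

We allow an arbitrary error of at most $\nu/2$ in $J(x)\lambda$ (Euclidean norm), in $J(x)^\top v$ (maximum norm), and in each evaluation of $J^{\rm loc}$ (column norm). One exchange therefore gives $C(x)\lambda$ or $C(x)^\top v$ to within $\nu$. The symbol $\approx$ means equality up to $\nu$ in the corresponding norm.

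## 4 PROPOSED ALGORITHM

In FedLC (federated MOO with learned corrections), the leader keeps an estimate $\widehat C$ of $C(x)$. The residual $R=C(x)-\widehat C$ may have columns much larger than $\epsilon$, so a single round may harm some objectives. The algorithm tracks this harm and keeps it below the gains already made.

Training is divided into phases, each with parameters $n,r,\tau,Z,\rho$ fixed in Section 5. Within a phase, $S_k$ is the scaled cumulative error on objective $k$, and $H_k$ is its running maximum. They determine
$$q_k=\frac{e^{2S_k-H_k}}{M},\qquad w=\frac{q}{\|q\|_1},\qquad \pi(g)=g-\langle w,g\rangle\mathbf 1,\tag{1}$$
and a set of tolerated errors,
$$Y=\{y\in\mathbb R^M:\ \langle q,y\rangle=0,\ \ \|y\|_\infty\le4Z,\ \ \|y\|_q\le\rho\}.\tag{2}$$

**Algorithm 1: FedLC**

Initialize $x\gets x_0$ and $\widehat C\gets0$. For each phase $j=0,1,\dots$, set $S\gets0$ and $H\gets0$, and repeat the following round until $n$ rounds of the phase have been accepted.

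1. Form $q,w,\pi,Y$ from (1) and (2). Write $R=C(x)-\widehat C$.
2. Obtain $b\approx Rw$ by an exchange.
3. Run LocalTrain. It either finishes with $(x',v,y)$ or stalls with $(x',\lambda)$.
4. If it stalls, obtain $h\approx J(x')\lambda$ by an exchange.
   - If $\|h\|\le3\epsilon/4$, **return** $x'$ (return $x_0$ instead if $j=0$).
   - Otherwise set $v\gets h/\|h\|$.
5. Obtain $g\approx R^\top v$ by an exchange.
6. If LocalTrain finished and $\|g\|_q\le\rho$, **accept**:
$$x\gets x',\qquad S\gets S+\frac{y-\pi(g)}{16Z},\qquad H\gets\max\{H,S\}\ \text{ coordinatewise}.$$
7. Otherwise **reject**: keep $x$ and set $\widehat C\gets\widehat C+vg^\top$.

**LocalTrain.** Each local step is an MGDA step on the corrected local Jacobian, relaxed by an error in $Y$. It requires one convex program and no communication.

**Algorithm 2: LocalTrain**

Set $x'\gets x$. For $i=1,\dots,\tau$:

1. Compute $A\approx J^{\rm loc}(x')+\widehat C+b\mathbf 1^\top$.
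2. Solve the bilinear game
$$\mu=\min_{\lambda\in\mathcal W}\ \max_{\|v\|\le1,\ y\in Y}\ \langle\lambda,A^\top v+y\rangle .$$
3. If $\mu<\epsilon/2$, **stall** with $x'$ and a minimizer $\lambda$.
4. Otherwise, by the minimax theorem, there are $\|v_i\|\le1$ and $y_i\in Y$ with $A^\top v_i+y_i\ge\frac\epsilon2\mathbf 1$. Set $x'\gets x'-(r/\tau)v_i$.

**Finish** with $x'$ and the averages $v=\frac1\tau\sum_iv_i$ and $y=\frac1\tau\sum_iy_i$.

**The Running Maximum.** A rejection removes a part of $R$ that is large under the *current* weights. If the weights could move freely among the objectives, this progress would not accumulate. Including $H$ in (1) ensures that $\sum_k\max q_k\le3$, where the maximum is over the whole phase. All rejections of a phase can then be charged to a single weighted norm of $R$.

**Warm Start.** Optionally, the leader first spends $M$ exchanges to set $\widehat C\approx C(x_0)$ column by column. This is done only once.

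**Proposition 1 (Cost of a round).** *A round uses at most three exchanges, so each client sends and receives $O(d+M)$ numbers per round.*

This is immediate from Algorithm 1.

## 5 THEORETICAL ANALYSIS

**Assumption 1 (Smoothness).** Every $f_{i,k}$ has an $L$-Lipschitz gradient.

**Assumption 2 (Similarity).** For all $x,x'$, we have $\|C(x)-C(x')\|_{\rm col}\le\delta\|x-x'\|$. Moreover, $\|C(x_0)\|_{\rm col}\le\zeta$.

**Assumption 3 (Bounded Gap).** For all $x$, we have $\min_k\,(F_k(x_0)-F_k(x))\le\Delta$.

By Assumption 1 we may take $\delta\le2L$. Assumption 3 holds as soon as one objective is within $\Delta$ of its infimum at $x_0$.

**Parameters.** Let
$$\Lambda=\ln(3M),\qquad P=\lceil\log_2(1+L\Delta/\epsilon^2)\rceil+7,\qquad \nu=\frac{\epsilon}{2000P\Lambda}.$$
Phase $j$ has length $\ell=\ell_j=2^j\epsilon/(8L)$ and uses
$$Z=2(\zeta+2\delta\ell+\epsilon),\quad n=\Big\lceil\frac{512\Lambda Z}{\epsilon}\Big\rceil,\quad r=\frac\ell n,\quad \rho=\frac{4Z}{\sqrt n},\quad \tau=\Big\lceil\frac{8Lr}{\epsilon}\Big\rceil.\tag{3}$$
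If $M<P\Lambda\zeta/\epsilon$, we use the warm start and replace $\zeta$ by $\epsilon$ in (3).

**Theorem 1 (Convergence of FedLC).** *Under Assumptions 1–3, FedLC returns an $\epsilon$-solution after at most*
$$K=\underbrace{O\Big(\Big(\frac{\delta\Delta}{\epsilon^2}+P\Big)\Lambda\Big)}_{\text{single-objective cost, up to logarithms}}+\underbrace{O\Big(\min\Big\{M,\ P\Lambda\frac\zeta\epsilon\Big\}\Big)}_{\text{cost of the objectives}}$$
*exchanges and $O(K+L\Delta/\epsilon^2)$ local steps. The output, and every point visited after phase 0, satisfies*
$$F_k(x)\le F_k(x_0)-\frac{\epsilon}{50}\|x-x_0\|\qquad\text{for all }k.\tag{4}$$

**Proof.** See Appendix A.

By (4), every objective strictly improves unless the output is $x_0$ itself. Apart from the $O(K)$ term, the number of local steps is that of centralized MGDA. Compared with refreshing all $M$ control variates, FedLC replaces the product of $M$ and $\delta\Delta/\epsilon^2$ by at most their sum, up to logarithms.

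**Corollary 1 (Bit Complexity).** *Let $G$ bound the norms of the local gradients at $x_0$. With exact local gradients, FedLC can be implemented deterministically with*
$$\widetilde O\Big((d+M)\Big(1+\frac{\delta\Delta}{\epsilon^2}+\min\Big\{M,\frac\zeta\epsilon\Big\}\Big)\Big)$$
*bits per client. Here $\widetilde O$ hides logarithms of $d$, $M$, $G/\epsilon$ and $L\Delta/\epsilon^2$.*

The tolerance $\nu$ is only logarithmically smaller than $\epsilon$. This lets us cover the noise model of Askin et al. (2025).

**Corollary 2 (Stochastic Gradients and Partial Participation).** *Suppose also that clients have only unbiased stochastic gradients of variance at most $\sigma_l^2$, and that $\frac1N\sum_i\|\nabla f_{i,k}(x)-\nabla F_k(x)\|^2\le\sigma_g^2$ for all $x$ and $k$. Then the conclusions of Theorem 1 hold with probability $0.99$ using the following resources.*

- *Each exchange samples $\widetilde O(1+(\sigma_l^2+\sigma_g^2)/\epsilon^2)$ clients with replacement, and each of them computes one stochastic Jacobian.*
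- *Each evaluation of $J^{\rm loc}$ uses $\widetilde O(1+\sigma_l^2/\epsilon^2)$ stochastic Jacobians.*

## 6 LOWER BOUND

We consider two clients. Client $i$ may query, at any point, the values and gradients of all its losses $f_{i,1},\dots,f_{i,M}$. A *$(B,Q)$-protocol* is an interactive protocol with shared randomness that sends at most $B$ bits in total and makes at most $Q\ge1$ queries per client. One party outputs the answer. Messages, queries, the output, and the number of rounds are otherwise unrestricted. The server has no input, so a client can simulate it.

**Theorem 2 (Communication Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $0\le\delta\le L$, and suppose that*
$$T_*=\frac{\delta\Delta}{\epsilon^2}+\min\Big\{M,\frac\zeta\epsilon,\frac{L\Delta}{\epsilon^2}\Big\}\ge\frac1c\qquad\text{and}\qquad d\ge\frac1c\,T_*\log(QT_*).$$
*If a $(B,Q)$-protocol finds an $\epsilon$-solution with probability at least $1/2$ on every instance satisfying Assumptions 1–3, then $B\ge c\,d\,T_*$.*

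**Proof.** See Appendix B.

The number of local queries may be exponential in $d/T_*$. The third entry of the minimum matters only if both $M$ and $\zeta/\epsilon$ exceed the iteration count of centralized MGDA. Outside that case, and for $d\ge M$, Theorem 2 matches Corollary 1 up to logarithms.

The cost of adding objectives is thus one model-size vector each, paid once, and it stops growing at about $\zeta/\epsilon$ objectives. Gradient heterogeneity, which one control variate removes for a single objective, is what sets this threshold.

**Remark.** The lower bound does not rely on the weak form of Assumption 3. Suppose instead that every $f_{i,k}$ is within $\Delta$ of its infimum at $x_0$. Smoothness then lets us take $\zeta\le2\sqrt{2L\Delta}$. In that range, Theorem 2 holds with $T_*=\delta\Delta/\epsilon^2+\min\{M,\zeta/\epsilon\}$ (Appendix B.3).

## 7 CONCLUDING REMARKS

We determined, up to logarithms, the communication needed to reach a Pareto stationary model that harms no objective. The number of objectives enters additively, and local training keeps its single-objective benefit.

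Our results are theoretical, and we have not optimized constants. FedLC needs a leader that holds all objectives and stores a $d\times M$ matrix. It protects objectives relative to the initial model, but does not decrease each of them at every step. We do not address the cost of step-by-step monotonicity, or of enforcing prescribed ratios between the final losses.

## References

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*.

Askin, B., Sharma, P., Joshi, G., and Joe-Wong, C. (2025). Federated communication-efficient multi-objective optimization. *AISTATS*. arXiv:2410.16398.

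Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.

Dehghanpour, A., Azimi-Abarghouyi, S. M., and Brinton, C. G. (2026). FedHV: Low-overhead hypervolume weighting for federated multi-objective optimization. arXiv:2609.32790.

Désidéri, J.-A. (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*.

Fliege, J. and Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*.

Fliege, J., Vaz, A. I. F., and Vicente, L. N. (2019). Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.

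Karmarkar, I., O'Carroll, L., and Sidford, A. (2025). Solving zero-sum games with fewer matrix-vector products. *FOCS*.

Karmarkar, I., O'Carroll, L., and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Levy, A., Ramadas, H., and Rothvoss, T. (2017). Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*.

Murata, T. and Suzuki, T. (2021). Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*.

Oliveira, I. F. D. and Takahashi, R. H. C. (2021). An incremental descent method for multi-objective optimization. arXiv:2105.11845.

Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*.

Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

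Tovmasyan, Z., Hanzely, S., Shulgin, E., Richtárik, P., and Stich, S. U. (2026). SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, H., Liu, Z., Liu, J., Dong, C., and Momma, M. (2023). Federated multi-objective learning. *NeurIPS*.

Zhao, Y., You, C., Dao, M. N., and Peng, Z.-Y. (2026). A momentum-based variance-reduced algorithm for federated multiobjective optimization. arXiv:2608.22945.

## Appendix A: PROOF OF CONVERGENCE THEOREM

### A.1 Definitions

Parameters without a subscript belong to the phase under discussion. In the lemmas, $\zeta$ is the value used in (3). With or without the warm start, it bounds the initial $\|R\|_{\rm col}$.

From (3) we have $n\le513\Lambda Z/\epsilon$, $\delta\ell\le Z/4$ and $\rho\ge4Z/n$. Hence
$$Pn\nu\le\frac Z2,\qquad 2\nu+\delta r\le\frac{\epsilon}{100},\qquad \rho\ge4\nu,\qquad 16Zr\Lambda\le\frac{\epsilon\ell}{32}.\tag{5}$$
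The map $\pi$ is an orthogonal projection for $\|\cdot\|_q$, and it at most doubles the maximum norm. Therefore
$$\|g\|_\infty\le2Z\ \text{ and }\ \|g\|_q\le\rho\quad\Longrightarrow\quad\pi(g)\in Y.\tag{6}$$
Call an increment $u$ of $S$ *admissible* if, for the weights $q$ in force before the update,
$$\|u\|_\infty\le\tfrac12,\qquad\langle q,u\rangle=0,\qquad\|u\|_q^2\le\tfrac1{4n}.$$

### A.2 Intermediate Lemmas

**Lemma 1 (Weights).** *After at most $n$ admissible increments in a phase, $\sum_ke^{H_k}/M\le3$. In particular, $S_k\le\Lambda$. Every weight vector $q$ formed so far in the phase satisfies $q_k\le e^{H_k}/M$ for all $k$.*

**Lemma 2 (One Round).** *Suppose that a round starts at $x$ with $\|R\|_{\rm col}\le Z$ and $\|q\|_1\le3$.*

*(a) If the round is rejected, then $\|R^\top v\|_q\ge\rho/2$.*

*(b) If the round is accepted, then $u=(y-\pi(g))/(16Z)$ is admissible, and for all $k$,*
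$$F_k(x')-F_k(x)\le-\frac{\epsilon r}{4}+16Zr\,u_k .$$

*(c) At every point visited in the round, each $F_k$ is at most $F_k(x)+6Zr$.*

**Lemma 3 (Few Rejections).** *Each phase $j\le P-1$ has fewer than $n_j$ rejections, and all its rounds satisfy the hypotheses of Lemma 2.*

### A.3 Proofs of Main Statements

**Proof of Theorem 1.** Let phase $j\le P-1$ start at $x^{(j)}$. Lemmas 1–3 and (5) show that, after $t$ accepted rounds,
$$F_k(x)-F_k(x^{(j)})\le-\frac{t\epsilon r}{4}+16Zr\,S_k\le-\frac{t\epsilon r}{4}+\frac{\epsilon\ell_j}{32}.$$
Thus a completed phase lowers every objective by at least $7\epsilon\ell_j/32$. Since $6Zr\le\epsilon\ell_j/32$, Lemma 2(c) also shows that $F_k\le F_k(x^{(j)})+\epsilon\ell_j/16$ at every point visited in the phase.

For $j\ge1$, every such point $x$ therefore satisfies
$$F_k(x)-F_k(x_0)\le-\frac{7\epsilon\ell_{j-1}}{32}+\frac{\epsilon\ell_j}{16}=-\frac{3\epsilon\ell_j}{64}.$$
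It also satisfies $\|x-x_0\|\le\sum_{i\le j}\ell_i<2\ell_j$. This proves (4).

By Assumption 3, phase $j$ can be completed only if $7\epsilon\ell_j/32\le\Delta$, which implies $2^j\le37L\Delta/\epsilon^2$. This fails for $j=P-1$, so the algorithm returns within $P$ phases.

At that moment, $\|J(x')\lambda\|\le3\epsilon/4+\nu\le\epsilon$. If this happens in phase 0, then
$$\|J(x_0)\lambda\|\le3\epsilon/4+\nu+L\ell_0\le\epsilon.$$
In both cases the output is an $\epsilon$-solution.

Phase $j$ has at most $2n_j$ rounds. Using $\sum_{j<P}\ell_j=O(\epsilon/L+\Delta/\epsilon)$ and $\delta\le2L$, we get
$$\sum_{j<P}n_j=O\Big(\Lambda\Big(\frac{\delta\Delta}{\epsilon^2}+P+\frac{P\zeta}{\epsilon}\Big)\Big).$$
The warm start replaces $\zeta$ by $\epsilon$ at a cost of $M$ exchanges, which gives the bound on $K$. Finally, the number of local steps is at most
$$\sum_{j<P}2n_j\tau_j\le\sum_{j<P}\Big(2n_j+\frac{16L\ell_j}{\epsilon}\Big)=O\Big(K+\frac{L\Delta}{\epsilon^2}\Big).\qquad\blacksquare$$

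**Proof of Corollary 1.** All visited points lie within $D=O(\epsilon/L+\Delta/\epsilon)$ of $x_0$. At these points, local gradients have norm at most $G+LD$. Rounding $x-x_0$, $\lambda$, $v$ and the replies to $O(\log(dM(G+LD)/\nu))$ bits per entry therefore keeps the error of an exchange below $\nu/2$. Now apply Theorem 1. $\blacksquare$

**Proof of Corollary 2.** Let $\sigma^2=\sigma_l^2+\sigma_g^2$. A uniformly random client gives an unbiased estimate of each column of $J(x)$ with variance at most $\sigma^2$. The same variance bound holds for $J(x)\lambda$ by convexity, and for each coordinate of $J(x)^\top v$.

By Chebyshev's inequality, a mean of $O(1+\sigma^2/\nu^2)$ samples is within $\nu/6$ of its target with probability at least $3/4$. Among $O(\log(1/p))$ independent means, more than half are this accurate with probability at least $1-p$. In that event, some mean lies within $\nu/3$ of more than half of the means, and any such mean has error at most $\nu/2$. The columns of $J^{\rm loc}$ are estimated in the same way, with $\sigma_l$ in place of $\sigma$.

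Up to the first inaccurate estimate, Theorem 1 bounds the number of estimates by $O(M(K+L\Delta/\epsilon^2))$. A union bound completes the proof. $\blacksquare$

### A.4 Proofs of Intermediate Lemmas

**Proof of Lemma 1.** Consider the potential
$$\Phi=\frac1M\sum_k\big(e^{H_k}+e^{2S_k-H_k}\big),$$
which starts at $2$. First update $S$ with $H$ held fixed. Since $e^a\le1+a+a^2$ for $|a|\le1$, the potential changes by
$$\sum_kq_k(e^{2u_k}-1)\le2\langle q,u\rangle+4\|u\|_q^2\le\frac1n .$$
Next, wherever $S_k>H_k$, raise $H_k$ to $S_k$. The $k$-th summand becomes $2e^{S_k}$, which is no larger than before by the AM–GM inequality. Hence $\Phi\le3$ throughout the phase. The remaining claims hold because $S_k\le H_k$ and $H_k$ never decreases. $\blacksquare$

**Proof of Lemma 2.** Every local point $x'$ is within $r$ of $x$, and
$$J(x')=J^{\rm loc}(x')+\widehat C+R+\big(C(x')-C(x)\big).$$
The matrix $A$ computed at $x'$ therefore satisfies
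$$\|J(x')-A-(R-Rw\mathbf 1^\top)\|_{\rm col}\le2\nu+\delta r.$$
By (5), for every $\|v\|\le1$,
$$\big\|J(x')^\top v-A^\top v-\pi(R^\top v)\big\|_\infty\le\frac{\epsilon}{100}.\tag{7}$$

*(a)* If LocalTrain finished, rejection means $\|g\|_q>\rho$. Then $\|R^\top v\|_q\ge\rho-\sqrt3\,\nu\ge\rho/2$.

If it stalled, then $v=h/\|h\|$, and
$$\langle\lambda,J(x')^\top v\rangle\ge\|h\|-\nu>0.7\epsilon.$$
Suppose that $\|R^\top v\|_q\le\rho$. By (6), the pair $(v,\pi(R^\top v))$ is feasible in the game. Since $\lambda$ is a minimizer, (7) gives
$$\langle\lambda,J(x')^\top v\rangle\le\mu+\frac{\epsilon}{100}<0.51\epsilon,$$
a contradiction.

*(b) and (c).* The step size is $\eta=r/\tau\le\epsilon/(8L)$. By smoothness, (7), and $A^\top v_i+y_i\ge\frac\epsilon2\mathbf 1$, the $i$-th local step changes $F_k$ by at most
$$\eta\Big(-\frac\epsilon2+\frac{\epsilon}{100}+\frac{\epsilon}{16}+\big[y_i-\pi(R^\top v_i)\big]_k\Big).\tag{8}$$
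The term in square brackets is at most $4Z+2Z$, which proves (c).

For an accepted round, sum (8) over $i$ and use $\|\pi(g)-\pi(R^\top v)\|_\infty\le2\nu$. This gives the inequality in (b). Moreover, $y\in Y$ by convexity, and $\pi(g)\in Y$ by (6). Hence $\langle q,u\rangle=0$, $\|u\|_\infty\le\frac12$, and $\|u\|_q\le\frac{2\rho}{16Z}=\frac1{2\sqrt n}$. $\blacksquare$

**Proof of Lemma 3.** Let $X_k$ be the sum of $\langle R_k,v\rangle^2$ over all rejections so far, with $R$ taken before each update. Let
$$z=\zeta+\delta\cdot(\text{total length of accepted moves})+\nu\cdot(\text{number of rejections}).$$
We claim that at all times
$$\sqrt{\|R_k\|^2+X_k}\le z\qquad\text{for all }k.\tag{9}$$
This holds initially. An accepted move changes $R_k$ by at most $\delta$ times the length of the move. A rejection replaces $R_k$ by $(I-vv^\top)R_k$ plus a vector of norm at most $\nu$. Since $\|v\|\le1$,
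$$\|(I-vv^\top)R_k\|^2=\|R_k\|^2-(2-\|v\|^2)\langle R_k,v\rangle^2\le\|R_k\|^2-\langle R_k,v\rangle^2 .$$
In both cases, (9) is preserved by the triangle inequality for the vector $(R_k,\sqrt{X_k})$.

Now consider a phase $j\le P-1$. As long as each phase $i\le j$ has had at most $n_i$ rejections, (5) gives
$$z\le\zeta+2\delta\ell_j+Pn_j\nu\le Z_j .$$
During this time $\|R\|_{\rm col}\le Z_j$. By induction over rounds, Lemmas 1 and 2(b) then show that all increments are admissible and $\|q\|_1\le3$.

Suppose that $j$ is the first phase to reach an $n_j$-th rejection, and let $H$ be the running maximum at that moment. Sum Lemma 2(a) over the rejections of this phase, and apply Lemma 1 and (9):
$$4Z^2=\frac{n\rho^2}{4}\le\sum_{\text{rejections}}\ \sum_kq_k\langle R_k,v\rangle^2\le\sum_k\frac{e^{H_k}}{M}X_k\le3Z^2 .$$
This is a contradiction. $\blacksquare$

## Appendix B: PROOF OF LOWER BOUND

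The hard instances have $T$ stages. Stage $t$ has a *door*, whose location is split between the two clients, and a *key*, which the oracles reveal at the door. A solution must contain at least half of the keys, and opening doors costs $\Omega(d)$ bits each on average. Symbols introduced here are local to this appendix, and $O(\cdot)$ hides absolute constants.

### B.1 Definitions

Let $T\ge8$, and let $d$ be at least a large constant times $T\log(QT)$. Put $d_1=\lfloor d/4\rfloor$ and $d_2=\lfloor d/(4T)\rfloor$. Ignoring unused coordinates, write the model as
$$x=(s,p,y_1,\dots,y_T,z),\qquad s\in\mathbb R,\quad p=(p^1,p^2)\in\mathbb R^{2d_1},\quad y_t\in\mathbb R^{d_2},\quad z\in\mathbb R^T,$$
and let $x_0=0$. Independently and uniformly, draw doors $c_t=(c_t^1,c_t^2)$ with $c_t^i\in\{\pm d_1^{-1/2}\}^{d_1}$, and keys $\kappa_t\in\{\pm d_2^{-1/2}\}^{d_2}$.

Fix smooth functions with values in $[0,1]$ as follows.

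- $a$ has compact support in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$.
- $\beta$ is supported in $[\frac14,\frac34]$ and equals $1$ on $[\frac13,\frac23]$.
- $\theta$ equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.
- $\phi$ is a non-increasing function of the norm of its argument. It equals $1$ up to norm $\frac18$ and $0$ from norm $\frac14$ on.

Let $a_t(s)=a(s-t+1)$, and define $\beta_t$ and $\theta_t$ in the same way. Let $c(s)=\sum_ta_t(s)c_t$, with blocks $c^1(s)$ and $c^2(s)$. Note that $\beta_t(s)>0$ implies $c(s)=c_t$.

Let $\psi$ be smooth, with $\psi(s)=s$ for $s\le T$, $\psi\le T+1$, and $|\psi''|=O(1)$. Define
$$W_t=4\Big[1-\phi\big(y_t-\theta_t(s)\kappa_t\big)\big(1-\beta_t(s)+\beta_t(s)\phi(p-c_t)\big)\Big],$$
$$W=\sum_tW_t\ge0,\qquad V=W-\psi(s).$$
Near any point, at most one $W_t$ depends on $(s,p)$, and each of the others depends only on its own block $y_t$. Hence $V$ is $O(1)$-smooth. Also, $V(0)=0$.

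**Instance I.** All $M$ objectives are equal. With $\omega(u)=\sqrt{1+\|u\|^2}-1$, let
$$f_{i,k}=V+2\omega\big(p^i-c^i(s)\big).$$
Assumptions 1–3 hold with $L,\delta=O(1)$, $\zeta=0$ and $\Delta=T+1$.

**Instance II.** There are $2T$ objectives, indexed by $(t,\pm)$. We repeat one of them if $M>2T$. Let $\chi$ be smooth and equal to the identity on $[-6,6]$, with $|\chi|\le7$, $|\chi'|\le1$ and $|\chi''|=O(1)$. Put
$$\Gamma=(T+8)(1+2\max|a'|),\qquad E=2+2\sqrt{T+8},$$
and define
$$U=V+\tfrac12\|p\|^2+\sum_t\Big(a_t(s)^2-a_t(s)\chi(z_t)+(|z_t|-E)_+^2\Big),$$
$$f_{i,(t,\pm)}=U\pm\Gamma\big(z_t-2\langle c_t^i,p^i\rangle\big).$$
The global objectives are
$$F_{(t,\pm)}=U\pm\Gamma\xi_t,\qquad\text{where}\quad\xi_t=z_t-\langle c_t,p\rangle .$$
They vanish at $0$, and
$$\max_kF_k=U+\Gamma\|\xi\|_\infty\ge W+\tfrac12\|p\|^2+\Gamma\|\xi\|_\infty-(T+8).\tag{10}$$
The clients differ only in linear terms. So Assumptions 1–3 hold with $L=O(1)$, $\delta=0$, $\zeta=\sqrt2\,\Gamma=O(T)$ and $\Delta=T+8$. The quadratic terms in $U$ ensure that every local loss is at least $-O(T^2)$.

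Let $\mathcal E$ be the event that the matrix $[c_1,\dots,c_T]$ has operator norm at most $2$. An $m\times T$ matrix of independent signs has norm at most $\sqrt m+O(\sqrt T)$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.6.1). Taking $m=2d_1$ gives $\Pr[\mathcal E]\ge0.99$.

A point *opens door $t$* if $\|p-c_t\|<\frac14$. It *finds key $t$* if $\|y_t-\kappa_t\|<\frac14$.

### B.2 Intermediate Lemmas

**Lemma 4 (Solutions Contain Keys).** *There is an absolute constant $\epsilon_0>0$ such that, on $\mathcal E$, every $\epsilon_0$-solution of either instance finds at least $T/2$ keys.*

**Lemma 5 (Keys Cost Bits).** *On either random instance, suppose that the output of a $(B,Q)$-protocol finds at least $T/2$ keys with probability at least $0.49$. Then $B=\Omega(dT)$.*

### B.3 Proof of Theorem 2

By Lemmas 4 and 5, finding an $\epsilon_0$-solution of either instance with probability $1/2$ takes $\Omega(dT)$ bits.

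Replace each loss $f$ by $x\mapsto(\epsilon\gamma/\epsilon_0)f(x/\gamma)$. The $\epsilon$-solutions of the new instance correspond to the $\epsilon_0$-solutions of the old one. Let $C_0$ be a large absolute constant, and then let $c_0$ be a small one.

- For Instance I, when $\delta>0$, take $\gamma=C_0\epsilon/\delta$ and $T=\lfloor c_0\delta\Delta/\epsilon^2\rfloor$. The smoothness and similarity constants are at most $\delta\le L$. The gap is $O(C_0T\epsilon^2/\delta)\le\Delta$.
- For Instance II, take $\gamma=C_0\epsilon/L$ and $T=\lfloor c_0\min\{M,\zeta/\epsilon,L\Delta/\epsilon^2\}\rfloor$. The smoothness constant is at most $L$, and $2T\le M$. The heterogeneity is $O(T\epsilon)\le\zeta$, and the gap is $O(C_0T\epsilon^2/L)\le\Delta$.

Use the instance with the larger $T$, so that $T=\Theta(T_*)$. For small enough $c$, the hypotheses of the theorem give the conditions on $T$ and $d$ in Section B.1. $\blacksquare$

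For the remark in Section 6, the local losses of the scaled Instance I already have gap at most $\Delta$. Those of the scaled Instance II have gap $O(C_0T^2\epsilon^2/L)$. This is at most $\Delta$ when $T=\lfloor c_0\min\{M,\zeta/\epsilon\}\rfloor$ and $\zeta\le2\sqrt{2L\Delta}$.

### B.4 Proofs of Intermediate Lemmas

**Proof of Lemma 4.** Consider an $\epsilon_0$-solution. All objectives are at most $0$ there, so $W\le T+8$ in both instances. In Instance II, (10) also gives
$$\|\xi\|_\infty\le\frac1{1+2\max|a'|},\qquad |z_t|\le1+\sqrt2\,\|p\|<E .\tag{11}$$
In particular, the terms $(|z_t|-E)_+^2$ vanish near the solution.

We will use one observation twice. If all objectives have the same derivative along a direction $e$, then Pareto stationarity bounds that derivative by $\epsilon_0\|e\|$ in absolute value. In Instance I, every direction has this property. In Instance II, we extend any direction in $(s,p,y)$ by setting $\dot z_t=\langle c_t,\dot p\rangle$. This keeps $\xi$ fixed, so all objectives change as $U$ does. On $\mathcal E$, the extension multiplies the norm by at most $3$.

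*Step 1: $p$ is close to $c(s)$.* Since $\phi$ is radial and non-increasing,
$$\nabla_pW=\alpha\,(p-c(s))\qquad\text{for some }\alpha\ge0,$$
and $\alpha=0$ unless $\|p-c(s)\|<\frac14$.

In Instance I, the gradient in $p^i$ is
$$\Big(\alpha+\big(1+\|p^i-c^i(s)\|^2\big)^{-1/2}\Big)\big(p^i-c^i(s)\big).$$
Its norm is at most $\epsilon_0$ for both $i$. For small $\epsilon_0$, this gives $\|p-c(s)\|\le3\epsilon_0$.

In Instance II, applying the observation to the directions in $p$ gives
$$\Big\|p-\sum_ta_t(s)\chi'(z_t)c_t+\alpha\,(p-c(s))\Big\|\le3\epsilon_0.\tag{12}$$
If $\|p\|>3$, then $\alpha=0$ and the left side exceeds $1$. So $\|p\|\le3$, and $|z_t|\le1+3\sqrt2<6$ for all $t$. Thus $\chi$ acts as the identity near the solution, and (12) again gives $\|p-c(s)\|\le3\epsilon_0$. Since $\|c(s)\|^2=2\sum_ta_t(s)^2$, we also have, near the solution,
$$U=V+\tfrac12\|p-c(s)\|^2-\sum_ta_t(s)\xi_t.\tag{13}$$

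*Step 2: $s\ge T$.* Take $3\epsilon_0<\frac18$. Near the solution, for each $t$, either $\beta_t(s)=0$ or $\phi(p-c_t)=1$. Hence $W_t=4[1-\phi(y_t-\theta_t(s)\kappa_t)]$ there.

Suppose that $s<T$, and consider the direction
$$\dot s=1,\qquad\dot p=c'(s),\qquad\dot y_t=\theta_t'(s)\kappa_t .$$
It has norm $O(1)$. Along it, $p-c(s)$ and all $y_t-\theta_t(s)\kappa_t$ have derivative zero, and so does $W$. The common derivative of the objectives is therefore $-1$ in Instance I. In Instance II, by (13) and (11), it is
$$-1-\sum_ta_t'(s)\xi_t\le-\tfrac12.$$
For small $\epsilon_0$, this contradicts the observation.

*Step 3: counting keys.* Since $s\ge T$, we have
$$W=4\sum_t\big(1-\phi(y_t-\kappa_t)\big)\le T+8\le2T .$$
Each key that is not found contributes $4$ to this sum. So at most $T/2$ keys are missed. $\blacksquare$

**Proof of Lemma 5.** Treat the output as one more query by the client that produces it.

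We first record a counting fact. If $\kappa\in\{\pm m^{-1/2}\}^m$ is within $\frac14$ of a fixed vector, then their signs differ in at most $m/16$ coordinates. The binary entropy of $\frac1{16}$ is less than $\frac12$. Therefore
$$\text{a ball of radius }\tfrac14\text{ contains at most }2^{m/2}\text{ points of }\{\pm m^{-1/2}\}^m.\tag{14}$$

*Step 1: what a query reveals.* The oracle of a client depends on the keys, and on the other client's halves of the doors, only through $W$. At a query that does not open door $t$, the function $W_t$ has the same value and gradient as
$$4\big[1-(1-\beta_t(s))\,\phi(y_t-\theta_t(s)\kappa_t)\big],\tag{15}$$
which does not involve $c_t$. If the query also does not find key $t$, then the value and gradient are those of
$$4\big[1-(1-\beta_t(s))\,\phi(y_t)\,\mathbb 1\{s\le t-\tfrac12\}\big],\tag{16}$$
which does not involve $\kappa_t$ either. To verify this, split at $s-t+1=\frac13$ and $\frac23$. On the three resulting ranges, respectively, $\theta_t$, $1-\beta_t$ and $\phi(y_t-\theta_t\kappa_t)$ vanish together with their first derivatives.

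*Step 2: keys require doors.* Fix $t$. Run the protocol with $W_t$ replaced by (16), under the same limits on bits and queries. This modified run is independent of $\kappa_t$. By Step 1, it makes the same queries as the real run, up to and including the first query that opens door $t$ or finds key $t$.

If the real run finds key $t$ but never opens door $t$, then the modified run also finds key $t$. By (14), this has probability at most $(2Q+1)2^{-d_2/2}$. By our condition on $d$, the sum of these probabilities over $t$ is at most $0.01$.

So with probability at least $0.48$, at least $T/2$ doors are opened. Hence one fixed client opens at least $T/4$ doors with probability at least $1/5$. By symmetry, suppose that it is client 1. Fix the random coins, the keys and all $c_t^1$ so that this happens for at least a fifth of the $2^{d_1T}$ choices of $(c_1^2,\dots,c_T^2)$.

*Step 3: doors require bits.* Encode each such choice by three items.

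1. The transcript, which has at most $2^B$ possible values.
2. For each $t$, the index of the first query of client 1 that opens door $t$, or "none". This list has at most $(Q+2)^T$ possible values.
3. For each $t$ marked "none", the vector $c_t^2$ itself. For each other $t$, the position of $c_t^2$ among the at most $2^{d_1/2}$ candidates within $\frac14$ of the block $p^2$ of the indicated query.

A decoder can replay client 1 using the transcript. When the replay reaches the first query that opens door $t$, item 3 determines $c_t^2$ before the answer is needed. At earlier queries, (15) gives the contribution of $W_t$ without knowledge of $c_t^2$. For doors marked "none", $c_t^2$ is given outright.

The encoding is therefore injective, and
$$\tfrac15\,2^{d_1T}\le2^B\,(Q+2)^T\,2^{d_1T-d_1T/8}.$$
Hence $B\ge d_1T/8-T\log_2(Q+2)-3=\Omega(dT)$. $\blacksquare$
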